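# A Darmois–Skitovich Theorem for Periodic Causal Velocities, and Its Failure for Two Incommensurate Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal velocity models describe a bivariate mechanism by the slope field of its counterfactual curves. They allow model classes much larger than additive or location-scale noise, but little is known about which of these classes identify the causal direction. We study this question for Fourier classes, assuming only that the joint and marginal densities are positive and continuously differentiable. Suppose that the forward and reverse velocities are $C^1$ and share a period in each variable, and that the forward velocity does not vanish on a strip of effect values. We prove that the law is then Gaussian after a monotone transformation of each variable. Thus a class containing a free function of two variables identifies the direction outside the Gaussian copulas. We then show that the result cannot be extended by even one base frequency. For every pair of incommensurate frequencies, the laws with analytic quasi-periodic velocities in both directions are dense, in total variation, among all bivariate laws with a density.

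## 1 Introduction

Observational data can orient a causal pair only if the admissible mechanisms are restricted. The basic example is the linear model. By the Darmois–Skitovich theorem, a dependent pair that is linear with independent noise in both directions must be Gaussian (Darmois, 1953; Skitovich, 1953; Shimizu et al., 2006). Later results treat additive noise (Hoyer et al., 2008), post-nonlinear models (Zhang & Hyvärinen, 2009) and location-scale noise (Immer et al., 2023; Strobl & Lasko, 2023). In each case, the mechanism is assembled from finitely many functions of one variable.

Xi et al. (2025) parametrize a bijective mechanism by its *causal velocity*, a function of both cause and effect, and fit it by regression on estimated scores. Any basis expansion then defines a causal model, with no assumption on the noise. Their Velocity benchmark, for example, draws mechanisms from the span of
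$$1,\quad \sin x,\quad \cos x,\quad \sin y,\quad \cos y,\quad \sin(x+y). \tag{1}$$
They derive a differential equation that the two velocities of a law must satisfy, and leave the identifiability of general velocity classes open. In particular, their theory does not say whether the direction is identifiable in (1).

In this work, we determine how far the linear theorem extends along Fourier expansions of the velocity. A linear model has a constant velocity, which is invariant under all translations of the plane. We show that invariance under one horizontal and one vertical translation is enough. We also show that the approximate invariance of a quasi-periodic function is not.

**Contributions** For laws with positive $C^1$ densities, we classify those whose two velocities have common periods, provided the forward velocity does not vanish on a horizontal strip. All of them have Gaussian copulas. Consequently, linear Gaussian laws are the only dependent exceptions in (1). Under one further smoothness condition, we bound the anticausal goodness-of-fit of Xi et al. away from zero over all velocities of the given period.

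We then construct a dense set of reversible laws whose velocities have any two prescribed incommensurate base frequencies. Together, the results give a dichotomy for analytic Fourier classes: either every reversible law has a Gaussian copula, or reversible laws approximate every density.

**Outline** Section 2 fixes definitions. Section 3 treats periodic velocities, and Section 4 gives the construction and the dichotomy. Section 5 discusses related work. Proofs of the main results are in Appendices A and B.

## 2 Background

### 2.1 Velocity Models

We call the law of $(X,Y)$ on $\mathbb R^2$ *regular* if its joint density $p$ and its marginal densities $p_X,p_Y$ are positive and $C^1$. A *velocity* will be a bounded $C^1$ function on $\mathbb R^2$. We write the arguments in the order $(x,y)$ for both causal directions.

A regular law *has forward velocity* $v$ if the flow $\varphi_{x,x'}$ of $dy/dx=v(x,y)$ carries $p(\cdot\mid x)$ to $p(\cdot\mid x')$ for all $x,x'$. Equivalently, $Y=\varphi_{0,X}(\epsilon)$ with $\epsilon$ independent of $X$. The solution curves are the *causal curves*. A *reverse velocity* $\tilde v$ is defined in the same way from $dx/dy=\tilde v(x,y)$.

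Write
$$L=\log p,\qquad \mathcal X=\partial_x+v\,\partial_y,\qquad \mathcal Y=\partial_y+\tilde v\,\partial_x .$$
The two velocities satisfy the continuity equations (Xi et al., 2025, Theorem 4.1)
$$\mathcal XL=(\log p_X)'(x)-\partial_yv,\qquad \mathcal YL=(\log p_Y)'(y)-\partial_x\tilde v. \tag{2}$$
The population goodness-of-fit (GoF) of a candidate reverse velocity $w$ is the mean squared residual of the second equation,
$$\tilde{\mathbf L}(w)=\mathbb E\big[\big(\partial_yL+w\,\partial_xL+\partial_xw-(\log p_Y)'\big)^2\big].$$
The forward GoF is analogous, and the direction with the smaller minimum is selected.

A regular law is *reversible* in a class of velocities if it has both a forward and a reverse velocity in that class. These are the laws that the class cannot orient.

### 2.2 Fourier Classes

A function on $\mathbb R^2$ is *periodic* if it has period $1$ in each variable. Other periods, possibly different for $x$ and $y$, reduce to this case by rescaling.

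**Definition 2.1.** For an additive subgroup $\Lambda\subset\mathbb R$, the class $\mathcal V(\Lambda)$ consists of all functions
$$V(\lambda_1x,\dots,\lambda_dx,\lambda_1y,\dots,\lambda_dy),$$
where $d\ge1$, $\lambda_1,\dots,\lambda_d\in\Lambda$, and $V$ is real-analytic on $(\mathbb R/\mathbb Z)^{2d}$.

Thus $\mathcal V(\{0\})$ is the linear model, and $\mathcal V(\mathbb Z)$ is the class of analytic periodic velocities. The class $\mathcal V(\mathbb Q)$ approximates every smooth velocity on compact sets: cut the velocity off, extend it with a large integer period, and truncate its Fourier series.

We use the following classical result (Kagan et al., 1973, Chapter 3).

**Theorem 2.2** (Darmois–Skitovich). *Let $Z_1,Z_2$ be independent, and let $a_1,a_2,b_1,b_2$ be nonzero. If $a_1Z_1+a_2Z_2$ and $b_1Z_1+b_2Z_2$ are independent, then $Z_1$ and $Z_2$ are Gaussian, possibly degenerate.*

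## 3 Periodic Velocities

We say that $v$ has an *idle strip* if it vanishes on $\mathbb R\times J$ for some nonempty open interval $J$. Units whose outcome lies in $J$ are then unaffected by every intervention on $X$. A nonzero analytic velocity has no idle strip.

**Theorem 3.1.** *Let a regular law have a periodic forward velocity $v$ with no idle strip. The following are equivalent.*

1. *The law has a periodic reverse velocity $\tilde v$.*
2. *There are increasing $C^2$ diffeomorphisms $h,k$ of $\mathbb R$, with $h(x+1)=h(x)+1$ and $k(y+1)=k(y)+1$, such that $(h(X),k(Y))$ is Gaussian with correlation $r$ satisfying $0<|r|<1$.*

*In that case, with $b,\tilde b$ the two regression slopes of the Gaussian pair,*
$$v=b\,\frac{h'(x)}{k'(y)},\qquad \tilde v=\tilde b\,\frac{k'(y)}{h'(x)},\qquad v\tilde v=r^2. \tag{3}$$

The theorem gives a sufficient condition on the forward mechanism alone. If a periodic $v$ with no idle strip has a zero, or is not a product of a function of $x$ and a function of $y$, then none of its regular laws has a periodic reverse velocity. This holds whatever the distributions of the cause and the noise.

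The proof starts from the fact that integer translates of $p$ have the same two velocities as $p$. Comparing these translates shows that all second differences of $\log p$ along the integer lattice are constant. The first differences then serve as noise variables in which both mechanisms are linear.

### 3.1 Finite Fourier Bases

**Corollary 3.2.** *Let $X$ and $Y$ be dependent with a regular law. If both velocities are trigonometric polynomials with a common period in each variable, then they are constant and $(X,Y)$ is Gaussian. In particular, this holds for the span of (1).*

*Proof.* Rescale so that the periods are $1$. Dependence gives $v\not\equiv0$, so $v$ has no idle strip. By (3), $v$ is invertible in the ring of Laurent polynomials in $e^{2\pi ix}$ and $e^{2\pi iy}$. It is therefore a monomial, and being real, it is constant. Then (3) shows that $\tilde v$, $h'$ and $k'$ are constant. ∎

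### 3.2 A Lower Bound on the Anticausal GoF

In an infinite-dimensional class, the absence of an exact fit does not by itself rule out arbitrarily good fits. For a fixed period, there is a positive gap.

**Proposition 3.3.** *Assume the hypotheses of Theorem 3.1, and suppose that condition 2 fails. Suppose also that $F(x\mid y)=\mathbb P(X\le x\mid Y=y)$ is $C^2$ on $\mathbb R^2$, and put $w_*=-\partial_yF/\partial_xF$. Then*
$$\inf_{w\text{ periodic}}\tilde{\mathbf L}(w)^{1/2}\ \ge\ \frac12\sup_{x\in\mathbb R,\ m,n\in\mathbb Z}\int\big|w_*(x+m,y+n)-w_*(x,y)\big|\,\min\{p(x,y),p(x+m,y+n)\}\,dy\ >\ 0.$$

The forward GoF of $v$ is zero. Under these hypotheses, the population version of the rule of Xi et al. therefore selects the correct direction over all periodic velocities, without a complexity penalty.

### 3.3 Idle Strips

The hypothesis on idle strips cannot be dropped.

**Example 3.4.** Take a smooth nonzero $D$ supported in $[\frac14,\frac34]^2$, small enough that $c=1+\partial_x\partial_yD>0$, and extend it periodically. Let $f,g$ be smooth positive densities that are constant on each interval $n+[\frac14,\frac34]$, $n\in\mathbb Z$. The density $p=f(x)g(y)c(x,y)$ has marginals $f,g$, and
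$$\mathbb P(Y\le y\mid X=x)=\int_{-\infty}^yg+g(y)\,\partial_xD(x,y).$$
Its forward velocity is therefore $-\partial_x^2D/c$, and its reverse velocity is $-\partial_y^2D/c$. Both are periodic. The copula density is bounded and nonconstant, so the copula is not Gaussian.

## 4 Two Incommensurate Frequencies

A quasi-periodic velocity returns arbitrarily close to itself under suitable large translations. One might expect this to be enough for Theorem 3.1, at least for analytic velocities with a badly approximable frequency ratio. It is not enough for any irrational ratio.

**Theorem 4.1.** *Let $\omega$ be irrational, let $p_0$ be any probability density on $\mathbb R^2$, and let $\tau>0$. There is a density $p$ with $\|p-p_0\|_1<\tau$ such that:*

1. *$p$ and its marginals are positive and real-analytic;*
2. *$p$ has forward velocity $P/c$ and reverse velocity $\tilde P/c$, where $P,\tilde P,c$ are trigonometric polynomials in $2\pi(x,\omega x,y,\omega y)$ and $\inf c>0$.*

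*In particular, $p$ is reversible in $\mathcal V(\mathbb Z+\omega\mathbb Z)$.*

The main step is to find a probability density $f$ with score $f'/f=N/M$, where $M>0$ and $N$ are trigonometric polynomials. With one base frequency this is impossible, since a periodic score makes $f(x+1)/f(x)$ constant. With two, $M$ can be positive on the real line and still have infimum zero. We place its near-zeros so that $\log f$ drops sharply as $x$ moves away from the origin in either direction.

Given such an $f$, put $\psi=M'+N$. For small $\delta\neq0$, the simplest law in our construction and its forward velocity are
$$p(x,y)=f(x)f(y)\big(1+\delta\psi(x)\psi(y)\big),\qquad v=-\frac{\delta\,\psi'(x)M(y)}{1+\delta\psi(x)\psi(y)}. \tag{4}$$
This law is exchangeable, so the same mechanism generates it in both directions. The small denominator $M$ appears in the score but is absent from the denominator of the velocity.

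**Corollary 4.2.** *Let $\Lambda$ be an additive subgroup of $\mathbb R$.*

1. *If all elements of $\Lambda$ are rational multiples of one number, then every regular law reversible in $\mathcal V(\Lambda)$ has a Gaussian copula, independence included.*
2. *Otherwise, the regular laws reversible in $\mathcal V(\Lambda)$ are dense in total variation among all laws with a density.*

*Proof.* In the first case, any two members of $\mathcal V(\Lambda)$ have a common period. Either $v\equiv0$, which gives independence, or Theorem 3.1 applies. In the second case, rescaling both variables makes $\Lambda$ contain $1$ and an irrational number, and Theorem 4.1 applies. ∎

**Scope** Theorem 4.1 shows that reversible laws are dense, and makes no claim that they are typical. Its velocities are quotients of finite Fourier sums. We do not know whether Corollary 3.2 holds for finite sums with incommensurate frequencies. Theorem 3.1 also leaves open the case of two periodic velocities whose periods are incommensurate with each other. All our results concern population distributions.

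## 5 Related Work

**Identifiable Model Classes** For a fixed mechanism and noise law, Hoyer et al. (2008) confine the reversible log-densities of the cause to a three-dimensional space, under a nondegeneracy condition. Zhang & Hyvärinen (2009) list the reversible post-nonlinear models. Immer et al. (2023) and Strobl & Lasko (2023) give differential conditions for location-scale models, and Xia et al. (2026) add conditions based on bounded support. The velocities in all these models are sums of at most two products $a(x)b(y)$. Theorem 3.1 places no such restriction on either direction. To our knowledge, it is the first classification of reversible laws, with unspecified noise, for a class containing a free function of two variables.

**Independence-Preserving Maps** The closest general result is that of Gyotoku (2026). For a *fixed* analytic map whose associated planar web is nonsingular, it shows that the laws whose independence is preserved have at most three parameters. In our setting, fixing the map means fixing both velocities. Theorem 3.1 lets both vary, determines the velocities as well as the laws, and needs neither analyticity nor nonsingularity. Step 2 of its proof is a global form of the classical fact that a 3-web has at most one independent abelian relation (Blaschke & Bol, 1938). The use of finite differences comes from the classical proofs of Theorem 2.2 (Kagan et al., 1973).

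**Small Denominators** Near-zeros of quasi-periodic functions were used to produce arbitrarily fast growth by Basu et al. (1937). Boshernitzan (1986) used related spikes to build dense families of functions. Alternating between two approximations, as we do in Lemma B.1, goes back to Khintchine (1926). Sums over an irrational rotation that escape to infinity appear in Besicovitch (1951). Densities of the form (4) are due to Sarmanov (1966). What our construction adds is a choice of marginals and perturbation for which the small denominators cancel in both velocities.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Suppose that condition 2 holds. Then $k(Y)-b\,h(X)$ is independent of $X$, and $h(X)-\tilde b\,k(Y)$ is independent of $Y$. The level curves of these two functions give the periodic velocities (3).

Now suppose that condition 1 holds. Let $\epsilon(x,y)=\varphi_{x,0}(y)$. Let $\eta(x,y)$ be the abscissa at which the reverse causal curve through $(x,y)$ meets the line $y=0$. Both functions are $C^1$, with $\partial_y\epsilon>0$ and $\partial_x\eta>0$. Each of $(x,\epsilon)$ and $(y,\eta)$ is a diffeomorphism of $\mathbb R^2$.

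If $\mathcal XK=0$, then $K$ is a function of $\epsilon$. The conditional law of $K(X,Y)$ given $X=x$ is then the same for every $x$, so $K(X,Y)$ is independent of $X$. The corresponding statements hold for $\mathcal Y$, $\eta$ and $Y$.

Let $\Delta_x,\Delta_y$ denote forward differences with step $1$, and define
$$U=\Delta_yL,\qquad B=\Delta_y\log p_Y,\qquad G=U-B,$$
$$W=\Delta_xL,\qquad A=\Delta_x\log p_X,\qquad H=W-A.$$
Here $A$ depends only on $x$, and $B$ only on $y$. By periodicity, the differences commute with $\mathcal X,\mathcal Y$ and annihilate $\partial_yv,\partial_x\tilde v$. Differencing (2) gives
$$\mathcal XU=0,\quad \mathcal YU=B',\qquad \mathcal YW=0,\quad \mathcal XW=A'. \tag{5}$$
Hence
$$\mathcal YG=0,\quad \mathcal XG=-vB',\qquad \mathcal XH=0,\quad \mathcal YH=-\tilde vA'. \tag{6}$$
In particular, $G=\gamma(\eta)$ for the $C^1$ function $\gamma=G(\cdot,0)$.

**Step 1: none of $A,B,G,H$ is constant.** If $B$ were constant, then $p_Y(y+1)/p_Y(y)$ would be constant, which is impossible for a probability density. The same applies to $A$.

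If $G$ were constant, (6) would give $vB'\equiv0$. Since $B'$ is nonzero on some interval, $v$ would have an idle strip.

Suppose that $H$ is constant. By (6), $\tilde v=0$ on $I\times\mathbb R$ for some open interval $I$. Fix $x_0\in I$. By (6), $G(x_0,y)$ is a constant $G_0$, and by (2), $p(\cdot\mid x_0)=p_Y$. Computing the law of $U(X,Y)$ conditionally on $X=x_0$ gives
$$B(Y)+G(X,Y)=U(X,Y)\ \overset{d}{=}\ B(Y)+G_0 .$$
The two summands on the left are independent. The characteristic function of $G(X,Y)-G_0$ therefore equals $1$ near the origin, so $G(X,Y)=G_0$ almost surely. By continuity and full support, $G$ is constant, a contradiction.

The remaining steps use the hypothesis on idle strips only through Step 1. They are therefore symmetric in the two directions.

**Step 2: a uniqueness statement.** Let $U^*(x,y)$ and $B^*(y)$ be $C^1$, with $\mathcal XU^*=0$ and $\mathcal YU^*=(B^*)'$. We claim that, for some $\lambda\in\mathbb R$, both $U^*-\lambda U$ and $B^*-\lambda B$ are constant.

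Write $U^*-B^*=\gamma^*(\eta)$. Since $\mathcal Y\eta=0$, we have $\mathcal X\eta=(1-v\tilde v)\,\partial_x\eta$. Thus
$$vB'(y)+(\mathcal X\eta)\,\gamma'(\eta)=0,\qquad v\,(B^*)'(y)+(\mathcal X\eta)\,(\gamma^*)'(\eta)=0 .$$
The coefficients $v$ and $\mathcal X\eta$ never vanish together. It follows that
$$B'(y)\,(\gamma^*)'(\eta)=(B^*)'(y)\,\gamma'(\eta)\qquad\text{for all }(y,\eta)\in\mathbb R^2 .$$
Choosing $y$ with $B'(y)\ne0$ gives $(\gamma^*)'=\lambda\gamma'$. Choosing $\eta$ with $\gamma'(\eta)\neq0$ then gives $(B^*)'=\lambda B'$. This proves the claim.

**Step 3: the second differences are constant.** Apply Step 2 to $U^*(x,y)=U(x+1,y)$ and $B^*=B$. Here $\lambda=1$, so
$$\Delta_xU=\Delta_yW=\Delta_x\Delta_yL=\kappa$$
for a constant $\kappa$.

Next apply Step 2 to $U(x,y+1)$ and $B(y+1)$. For some $\lambda$, the shift $y\mapsto y+1$ sends each of $U,B,G$ to $\lambda$ times itself plus a constant. Applying $\Delta_x$ to the identity for $U$ gives $\kappa=\lambda\kappa$. Thus $\lambda=1$ if $\kappa\ne0$.

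If $\kappa=0$, then $\gamma=G(\cdot,0)$ has period $1$, so the range of $G$ is a bounded interval of positive length. A translate of $G$ has the same range, so $|\lambda|=1$. If $\lambda=-1$, then
$$B(y)+B(y+1)=\log\frac{p_Y(y+2)}{p_Y(y)}$$
is constant, which is impossible. So $\lambda=1$ in this case too.

By symmetry, each of $U,W,A,B,G,H$ has constant differences in both variables. Their derivatives are therefore periodic.

Put $\alpha=\Delta_xW$ and $\beta=\Delta_yU$. If $\beta=0$, then $p(x,y+n)=p(x,y)e^{nU(x,y)}$ for all $n\in\mathbb Z$. The sum over $n$ diverges for every $(x,y)$, contradicting integrability. Thus $\beta\ne0$, and likewise $\alpha\ne0$.

**Step 4: $\partial_yU$ and $\partial_xW$ never vanish.** Write $U=u(\epsilon)$. If $\partial_yU=0$ at a point, then $u'$ vanishes at the corresponding value of $\epsilon$. Hence $\nabla U=0$ along the entire forward causal curve through that point. On this curve,
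$$B'(y)=\mathcal YU=0,\qquad \gamma'(\eta)\,\partial_x\eta=\partial_xU=0.$$

If $y$ is unbounded on the curve, then the periodic function $B'$ vanishes on an interval of length $1$, hence everywhere. If $y$ is bounded on the curve, then so is $|\eta-x|\le\|\tilde v\|_\infty|y|$. Since $x$ runs through $\mathbb R$, so does $\eta$, and $\gamma'\equiv0$. Both conclusions contradict Step 1.

The argument for $W$ is symmetric. By periodicity, $|\partial_yU|$ and $|\partial_xW|$ are bounded above and away from zero.

**Step 5: the mechanisms are linear in $U$ and $W$.** By Step 4, $U(x,\cdot)$ is a diffeomorphism of $\mathbb R$. Since $U(X,Y)$ has the same conditional law for every $x$,
$$p(y\mid x)=\nu(U)\,|\partial_yU|$$
for a positive continuous density $\nu$. Taking logarithms and applying $\Delta_y$ gives
$$\log\nu(t+\beta)-\log\nu(t)=t\qquad(t\in\mathbb R).$$
The quadratic $q(t)=t^2/(2\beta)-t/2$ satisfies the same equation. Hence $\log\nu-q$ is continuous with period $|\beta|$, and so is bounded. It follows that
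$$R(x,y)=\log p(y\mid x)-q(U(x,y))$$
is bounded on $\mathbb R^2$.

Since $\Delta_x\log p(y\mid x)=H$, we have
$$\Delta_xR=H-(\kappa/\beta)\,U+\text{const}.$$
By Step 3, $\Delta_x^2R$ is constant. For fixed $(x,y)$, the sequence $R(x+n,y)$ is thus a bounded polynomial in $n$, and so $\Delta_xR=0$. Together with the symmetric argument, this gives
$$H=\mu U+\text{const},\qquad G=\tilde\mu W+\text{const},\qquad \mu=\kappa/\beta,\quad\tilde\mu=\kappa/\alpha .$$
By Step 1, $\mu$ and $\tilde\mu$ are nonzero.

**Step 6: Gaussianity.** Up to additive constants, we now have
$$W=A+\mu U,\qquad B=-\tilde\mu A+(1-\mu\tilde\mu)\,U. \tag{7}$$
Differentiating the second identity gives $B'=(1-\mu\tilde\mu)\,\partial_yU$. By Steps 1 and 4, $\mu\tilde\mu\ne1$ and $B'$ never vanishes. By symmetry, $A'$ never vanishes.

The variables $A(X)$ and $U(X,Y)$ are independent, as are $W(X,Y)$ and $B(Y)$. All four coefficients in (7) are nonzero. By Theorem 2.2, $A(X)$ and $U(X,Y)$ are Gaussian. Hence $(A(X),B(Y))$ is Gaussian. It has a density, and its covariance $-\tilde\mu\operatorname{Var}A(X)$ is nonzero.

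Set $h=A/\Delta_xA$ and $k=B/\Delta_yB$. The denominators are nonzero constants, so $h,k$ are increasing $C^1$ diffeomorphisms that commute with the unit shift. The identities $v=-\partial_xU/\partial_yU$ and $\tilde v=-\partial_yW/\partial_xW$ give (3). Finally, (3) and $v\in C^1$ show that $h,k\in C^2$. ∎

### A.2 Proof of Proposition 3.3

The function $w_*$ is $C^1$, and $F$ is constant along solutions of $dx/dy=w_*$. If $w_*$ were periodic, it would be a periodic reverse velocity, contrary to Theorem 3.1. By continuity, the supremum in the proposition is therefore positive.

Let $w$ be a periodic velocity with $\tilde{\mathbf L}(w)<\infty$. Let $e$ be its residual, so that $\tilde{\mathbf L}(w)=\mathbb E\,e^2$. Put
$$J=(w-w_*)\,p(x\mid y)=w\,\partial_xF+\partial_yF,\qquad E(y)=\int|e(x,y)|\,p(x\mid y)\,dx .$$
Then $\partial_xJ=e\,p(x\mid y)$, and $E$ is locally integrable. Thus $J(x,\cdot)$ has a limit $J_-$ as $x\to-\infty$, almost everywhere and locally in $L^1$.

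For $y_1<y_2$,
$$\int_{y_1}^{y_2}J\,dy=F(x\mid y_2)-F(x\mid y_1)+\int_{y_1}^{y_2}w\,p(x\mid y)\,dy .$$
The first two terms tend to zero as $x\to-\infty$. The last term is an integrable function of $x$, so it tends to zero along some sequence $x\to-\infty$. Hence $J_-=0$ almost everywhere, and $\sup_x|J(x,y)|\le E(y)$ for almost every $y$.

Multiplying by $p_Y$ and integrating, we obtain for every $x$
$$\int|w-w_*|\,p(x,y)\,dy\le\mathbb E|e|\le\tilde{\mathbf L}(w)^{1/2}.$$
Apply this at $x$ and at $x+m$. Since $w(x+m,y+n)=w(x,y)$, the triangle inequality gives the stated bound. ∎

## B Proof of Theorem 4.1

Let $\mathbb T=(\mathbb R/\mathbb Z)^2$ and $z(x)=(x,\omega x)\in\mathbb T$. The map $z$ is injective. Let $\partial$ denote differentiation on $\mathbb T$ in the direction $(1,\omega)$. For a function $M$ on $\mathbb T$, we abbreviate $M(z(x))$ to $M(x)$, and similarly on $\mathbb T\times\mathbb T$.

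Call a positive density $f$ on $\mathbb R$ *admissible* if $f'/f=N(x)/M(x)$, where $M,N$ are real trigonometric polynomials on $\mathbb T$ and $M(x)>0$ for all real $x$. Note that $M$ may vanish on $\mathbb T$ away from $z(\mathbb R)$. Admissible densities are real-analytic.

### B.1 The Marginals

**Lemma B.1.** *Let $R\ge1$ be an integer, and let $\tau,K>0$. There are trigonometric polynomials $M,N$ on $\mathbb T$, with $M(x)>0$ for all real $x$, such that $\Psi(x)=\int_0^xN(t)/M(t)\,dt$ is even and*
$$|\Psi|\le\tau\ \text{ on }[0,R],\qquad \Psi\le\tau\ \text{ on }[0,R+2],\qquad \Psi(x)\le-Kx\ \text{ for }x\ge R+2 .$$

*Proof.* Write $\|\cdot\|$ for the distance to the nearest integer. For $a\in\mathbb R/\mathbb Z$, put
$$m_a(x)=\sin^2\pi x+\sin^2\pi(\omega x-a).$$
We have $2\|t\|\le|\sin\pi t|\le\pi\|t\|$. By this and the triangle inequality, there is $c_0>0$, depending only on $\omega$, such that for $n\in\mathbb Z$ and $|t|\le\frac12$,
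$$c_0\|n\omega-a\|^2\ \le\ m_a(n+t)\ \le\ c_0^{-1}\big(t^2+\|n\omega-a\|^2\big). \tag{8}$$

*Choice of two phases.* We construct integers $n_1<n_2<\cdots$ and closed arcs $I_j\subset\mathbb R/\mathbb Z$ with centre $n_j\omega$ and radius $\varepsilon_j$. Start with $n_1=R+1$ and $n_2=R+2$. Once $n_{j+1}$ is known, put
$$T_j=n_{j+1}+1,\qquad \delta_j=\min_{1\le \ell\le 2T_j}\|\ell\omega\|,\qquad C_j=\frac4{c_0\delta_j^2}.$$
Set $\sigma=\tau/(2(R+2)C_1)$, which is already determined by $n_2$.

For $j=1,2,\dots$ in turn, choose $\varepsilon_j\in(0,\delta_j/2]$ so small that
$$\sigma\,(2T_jC_j-c_0/\varepsilon_j)\le-KT_j, \tag{9}$$
and so that $I_j\subset I_{j-2}$ if $j\ge3$. Then choose $n_{j+2}>n_{j+1}$ with $n_{j+2}\omega$ in the interior of $I_j$. This is possible because $\omega$ is irrational, and it makes the inclusion at stage $j+2$ attainable.

The odd arcs shrink to a point $a_1$, and the even arcs to a point $a_2$. Thus $\|n_j\omega-a_i\|\le\varepsilon_j$ whenever $j\equiv i\pmod 2$.

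*Definition of $\Psi$.* Given $n\in\mathbb Z$ and $i\in\{1,2\}$, take $j\equiv i\pmod 2$ with $n_j>|n|$. Then
$$\|n\omega-a_i\|\ge\|(n_j-n)\omega\|-\varepsilon_j\ge\delta_j/2>0.$$
By (8), $m_{a_i}>0$ on $\mathbb R$. The same holds for $m_{-a_i}(x)=m_{a_i}(-x)$. Define
$$\Psi(x)=\sigma\int_0^x\sum_{i=1}^2\Big(\frac1{m_{-a_i}(t)}-\frac1{m_{a_i}(t)}\Big)\,dt .$$
The integrand is odd, so $\Psi$ is even. Taking $M$ to be the product of the four denominators puts $\Psi'$ in the required form.

*Estimates.* Fix $j$ and $i$, and let $j'\in\{j,j+1\}$ have the parity of $i$. Note that $\varepsilon_{j'}\le\delta_j/2$, since the $\delta_j$ are nonincreasing. For integers $0\le n\le T_j$,
$$\|n\omega+a_i\|\ge\|(n+n_{j'})\omega\|-\varepsilon_{j'}\ge\delta_j/2 .$$
By (8),
$$1/m_{-a_i}\le C_j\quad\text{on }[0,T_j]. \tag{10}$$

Similarly, for integers $0\le n\le R$, we have $\|n\omega-a_i\|\ge\|(n_i-n)\omega\|-\varepsilon_i\ge\delta_1/2$. Hence $1/m_{a_i}\le C_1$ on $[0,R]$. Together with (10) for $j=1$ and the choice of $\sigma$, this gives the first two bounds.

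Finally, let $x\ge R+2$, and choose $j$ with $n_j+1\le x\le T_j$. For $i\equiv j\pmod 2$, the upper bound in (8) gives
$$\int_{n_j-\varepsilon_j}^{n_j+\varepsilon_j}\frac{dt}{m_{a_i}(t)}\ \ge\ \frac{c_0}{\varepsilon_j}.$$
The range of integration lies in $[0,x]$. By (10) and (9),
$$\Psi(x)\le\sigma(2T_jC_j-c_0/\varepsilon_j)\le-KT_j\le-Kx. \qquad\blacksquare$$

**Lemma B.2.** *Admissible densities are dense in $L^1$ among probability densities on $\mathbb R$.*

*Proof.* It suffices to approximate a positive $C^1$ density $f_0$. Given $\tau>0$, take an integer $R\ge 1$ with $\int_{|x|>R}f_0\le\tau$.

The map $z$ embeds $[-R-2,R+2]$ in $\mathbb T$. By the Stone–Weierstrass theorem, trigonometric polynomials on $\mathbb T$ approximate $f_0'/f_0$ uniformly on that interval. Choose one, $S$, such that
$$f_1(x)=f_0(0)\exp\int_0^xS(t)\,dt$$
satisfies $|\log(f_1/f_0)|\le\tau$ there. Since $f_1$ grows at most exponentially, there is $K>0$ with $\int_{|x|\ge R+2}f_1e^{-K|x|}\le\tau$.

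Take $\Psi$ from Lemma B.1. Splitting the integral at $|x|=R$ and $|x|=R+2$ gives
$$\|f_1e^\Psi-f_0\|_1\le(e^{2\tau}-1)+\tau e^{2\tau}+2\tau .$$
The logarithmic derivative of $f_1e^\Psi$ is $(N+SM)/M$, so its normalization is admissible. Let $\tau\to0$. ∎

### B.2 The Velocities

Let $f,g$ be admissible, with associated pairs $(M,N)$ and $(\tilde M,\tilde N)$. On $\mathbb T\times\mathbb T$, define the commuting operators
$$\mathcal D=M\partial+(\partial M+N),\qquad \tilde{\mathcal D}=\tilde M\partial+(\partial\tilde M+\tilde N),$$
acting on the first and second factor, respectively. Their coefficients are trigonometric polynomials. For smooth $\chi$, we have on $\mathbb R^2$
$$\partial_x(Mf\chi)=f\,\mathcal D\chi,\qquad \partial_y(\tilde Mg\chi)=g\,\tilde{\mathcal D}\chi. \tag{11}$$

**Lemma B.3.** *Let $\chi$ be a real trigonometric polynomial on $\mathbb T\times\mathbb T$ such that $c=1+\mathcal D\tilde{\mathcal D}\chi$ is positive on $\mathbb T\times\mathbb T$. Then $p=f(x)g(y)c(x,y)$ is a probability density with marginals $f,g$, and it has properties 1 and 2 of Theorem 4.1.*

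*Proof.* The function $\tilde Mg$ and its derivative $(\partial\tilde M+\tilde N)g$ are integrable. Hence $\tilde Mg\to0$ at $\pm\infty$, and the same holds for $Mf$. By (11), $p$ has marginals $f,g$, and
$$\mathbb P(Y\le y\mid X=x)=\int_{-\infty}^yg+\tilde M(y)g(y)\,\mathcal D\chi(x,y).$$
The $y$-derivative of this function is $gc$, and its $x$-derivative is $\tilde Mg\,\partial_x\mathcal D\chi$. It is therefore constant along the flow of
$$v=-\frac{\tilde M(y)\,\partial_x\mathcal D\chi}{c}.$$
By compactness, $\inf c>0$, so $v$ is bounded and smooth. Its flow consists of increasing bijections that preserve the conditional distribution function, so $v$ is a forward velocity. Symmetrically, $\tilde v=-M(x)\,\partial_y\tilde{\mathcal D}\chi/c$ is a reverse velocity. ∎

Taking $f=g$ and constant $\chi$ gives (4).

**Lemma B.4.** *For fixed admissible $f,g$, the densities of Lemma B.3 are dense in $L^1$ among all densities with marginals $f,g$.*

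*Proof.* We first reduce to targets of the form
$$fg\,c_1=fg+\partial_x\partial_yD,\qquad D\in C_c^\infty(\mathbb R^2),\quad c_1>0. \tag{12}$$

Pass to uniform marginals. The copula density is an $L^1$ limit of its averages $(c_{ij})_{0\le i,j<n}$ over $n\times n$ grids. After mixing with a small multiple of the constant density, we may assume $c_{ij}>0$. Let $\varrho:\mathbb R\to[0,1]$ be smooth, compactly supported in $(0,1)$, and close in $L^1$ to the indicator of $(0,1)$. Then
$$1+\sum_{i,j}(c_{ij}-1)\,\varrho(ns-i)\,\varrho(nt-j)$$
is positive and approximates the grid density. All row and column sums of $(c_{ij}-1)$ vanish, so the double primitive of the sum has compact support in $(0,1)^2$. Returning to the marginals $f,g$ gives (12).

Fix such a target, with $D$ supported in $(-R,R)^2$. Since $c_1=1$ outside a compact set, there are constants $0<a\le1\le a'$ with $a\le c_1\le a'$. Put
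$$\chi_0(x,y)=\frac{D(x,y)}{M(x)f(x)\,\tilde M(y)g(y)}\in C_c^\infty(\mathbb R^2).$$
By (11), $c_1=1+\mathcal D\tilde{\mathcal D}\chi_0$ on $\mathbb R^2$, where the operators act through $\partial_x$ and $\partial_y$.

We now extend $\chi_0$ to the torus. For small $\rho>0$, the map $(x,\xi)\mapsto z(x)+(0,\xi)$ embeds $[-R,R]\times[-\rho,\rho]$ in $\mathbb T$, and $\partial=\partial_x$ in this chart. Use the same chart, with coordinates $(y,\zeta)$, on the second factor. Take a smooth $\theta:\mathbb R\to[0,1]$, compactly supported in $(-1,1)$, with $\theta(0)=1$. Define
$$\chi_\rho=\theta(\xi/\rho)\,\theta(\zeta/\rho)\,\chi_0(x,y)$$
on the product of the two charts, and $\chi_\rho=0$ elsewhere. This is a smooth function on $\mathbb T\times\mathbb T$.

The operators $\mathcal D,\tilde{\mathcal D}$ do not differentiate the cutoffs. Their coefficients differ by $O(\rho)$ from their values at $\xi=\zeta=0$. Hence $c^\rho=1+\mathcal D\tilde{\mathcal D}\chi_\rho$ satisfies
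$$c^\rho=1+\theta(\xi/\rho)\,\theta(\zeta/\rho)\,\big(c_1(x,y)-1+O(\rho)\big)$$
uniformly on the product of the charts, and $c^\rho=1$ elsewhere. For small $\rho$, it follows that $a/2\le c^\rho\le a'+1$ on all of $\mathbb T\times\mathbb T$.

If $(x,y)\in[-R,R]^2$, then $c^\rho(z(x),z(y))=c_1(x,y)$. For any other $(x,y)$, injectivity of $z$ places $(z(x),z(y))$ outside the product of the charts once $\rho$ is small, and both sides then equal $1$. By dominated convergence, $fg\,c^\rho\to fg\,c_1$ in $L^1(\mathbb R^2)$.

Finally, fix a small $\rho$ and approximate $\chi_\rho$ in $C^2(\mathbb T\times\mathbb T)$ by real trigonometric polynomials $\chi$. Then $1+\mathcal D\tilde{\mathcal D}\chi$ converges uniformly to $c^\rho$. It is eventually positive, and the corresponding densities converge in $L^1$. ∎

### B.3 Conclusion of the Proof

Let $p_0$ have marginals $f_0,g_0$. By Lemma B.2, there are admissible $f,g$ with
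$$\|f-f_0\|_1+\|g-g_0\|_1<\tau/4.$$
We adjust $p_0$ to these marginals by a standard rounding argument (compare Altschuler et al., 2017). Put
$$\bar p=p_0\,\min\{1,f/f_0\}\,\min\{1,g/g_0\},$$
where a ratio with zero denominator is read as $+\infty$. Its marginals satisfy $\bar f\le f$ and $\bar g\le g$, and its mass is $1-d$ for some $0\le d<\tau/4$.

If $d>0$, add $(f-\bar f)(x)\,(g-\bar g)(y)/d$ to $\bar p$. The result is a density with marginals $f,g$, at $L^1$ distance at most $2d<\tau/2$ from $p_0$. By Lemma B.4, it lies within $\tau/2$ of a density of the form in Lemma B.3, which has properties 1 and 2. ∎
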